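# TWO-STAGE CERTAINTY EQUIVALENTS AND THE (s,S) RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a firm that can place fair bets, we determine all continuous risk-averse criteria under which the current ordering decision follows an $(s,S)$ rule in every finite-horizon inventory problem with convex costs and a setup charge. Among criteria with no strict preference for randomization, these are exactly the ones whose level sets have the two-stage form $\min_z\{v(z)+EP(Z-z)\}\le 0$, with $v$ and $P$ convex.

**KEY WORDS:** Certainty Equivalent, Risk Aversion, Inventory Policy, Recourse, Non-Expected Utility

## 1. INTRODUCTION

Scarf's theorem [17] tells a firm that pays a setup charge for each order to wait until its stock falls below a level $s$, and then to order up to a level $S$. The theorem assumes that the firm minimizes expected cost. A risk-averse firm will instead minimize a **certainty equivalent** (CE) of its total cost, a random variable (RV) $Z$.

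Ben-Tal and Ben-Israel [4] compare three CE's built from a convex penalty $P$. Written for costs, they are the **classical CE**

$$P^{-1}EP(Z), \tag{1.1}$$

the **shortfall CE** $\hat C$, given by

$$EP(Z-\hat C)=0, \tag{1.2}$$

and the **optimized CE** (OCE) of [5],

$$B_P(Z)=\inf_z\{z+EP(Z-z)\}. \tag{1.3}$$

They judge a criterion by the behavior it predicts, and their last application is an inventory model in which an $(s,S)$ policy is assumed from the start. We ask **which criteria predict that policy**.

We answer this for all continuous risk-averse criteria on bounded RV's, when the firm can place fair bets between reviews. Neither expected utility, convexity nor shift additivity is assumed.

(i) The current ordering decision is of $(s,S)$ type in every problem if and only if the criterion satisfies one static condition: a lottery between two risks can be made no worse than the worse of them by a fair side payment (Theorem 1).

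(ii) Suppose also that the firm never strictly prefers a lottery between two risks to both of them. Then this condition holds if and only if every level set of the criterion has the form

$$\Big\{Z:\ \min_z\,\{v(z)+EP(Z-z)\}\le 0\Big\} \tag{1.4}$$

with $v$ and $P$ convex (Theorem 2).

(iii) The shift additive criteria in this class are

$$\min_z\,\{z+g(EP(Z-z))\}, \tag{1.5}$$

with $g$ and $P$ convex and nondecreasing. Those that are concave in probabilities are the OCE's (Corollaries 1 and 2).

The main result is (ii). In [4], paying a sure amount $z$ now and the remainder $Z-z$ later is a modelling device. Here the single sure payment and the single penalty on the remainder are derived from the ordering rule. All three CE's above have the form (1.4). In contrast, the $(s,S)$ rule fails for Yaari's criterion [20], unless it is a mixture of the mean and one conditional value-at-risk (CVaR).

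Earlier work on risk-averse inventory gives sufficient conditions. Chen, Sim, Simchi-Levi and Sun [8] obtain $(s,S)$ rules for exponential utility, with or without a financial market. Ahmed, Çakmak and Shapiro [2] obtain them for coherent risk measures nested period by period.

The result closest to (ii) is that of Blier-Wong, Lauzier and Van Oosten [7]. They characterize the OCE by an equality, "fair-coin compensation", of which our condition is a one-sided, ordinal form. Criteria that are neutral to randomization were represented by Dekel [9] and, in the shift additive case, by Weber [19], who arrives at (1.2). Aversion to randomization leads to envelopes of arbitrarily many expected utilities [12], [16]. We show that compensation reduces such an envelope to the shifts of one function. A special case of (1.4), with the same function in both stages, is the modified OCE of [6].

The bets are part of the model, and we claim nothing for a firm without them. They play the convexifying role of the lotteries in [14]. Our counterexamples use costs that vary with time and with a random state of the world, as in [18].

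The criteria are described in §2 and the inventory model in §3. The two halves of Theorem 1 are proved in §3 and §4. Theorem 2 and its consequences are in §5, and its proof is completed in the appendices.

## 2. CRITERIA AND COMPENSATED LOTTERIES

RV's representing costs are bounded. A **criterion** is a real function $C$ of the distribution of a cost such that:

**(A1)** $C(c)=c$ for constants $c$, and $C(Z+c)>C(Z)$ for $c>0$.

**(A2) Risk aversion.** If $Ef(Z)\le Ef(Z')$ for all convex nondecreasing $f$, then $C(Z)\le C(Z')$.

**(A3) Continuity.** If $Z_n\to Z$ in distribution and the $Z_n$ are uniformly bounded, then $C(Z_n)\to C(Z)$.

By (A2), replacing $Z$ by a conditional expectation cannot increase $C$. In particular $C(Z)\ge EZ$. We call $C$ **shift additive** if $C(Z+c)=C(Z)+c$.

Given $Z_0,Z_1$ and $p\in[0,1]$, let $I\in\{0,1\}$ be independent of them, with $\Pr(I=1)=p$. Then $Z_I$ is a **lottery** between the two risks, and $\tau(I-p)$ is a fair side payment for every real $\tau$. We use two conditions, each required for all $Z_0,Z_1,p$.

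**(Q) Compensation.**
$$\min_\tau C(Z_I+\tau(I-p))\le\max\{C(Z_0),C(Z_1)\}. \tag{2.1}$$

**(R) No preference for randomization.**
$$C(Z_I)\ge\min\{C(Z_0),C(Z_1)\}. \tag{2.2}$$

For each real $r$, let $\rho_r(Z)$ be the unique $m$ with $C(Z+r-m)=r$. By (A1)–(A3), $\rho_r$ is a shift additive criterion, and

$$C(Z)\le r\iff\rho_r(Z)\le r. \tag{2.3}$$

**LEMMA 1.**

(a) Let $Z_0,Z_1$ take values in an interval of length $R$. Let $(I,b)$ be independent of them, with $b$ bounded and $Eb=0$. Then $Z_I+\tau(I-p)$ precedes $Z_I+b$ in convex order for some $|\tau|\le R$. In particular the minimum in (2.1) exists.

(b) $C$ satisfies (Q) if and only if every $\rho=\rho_r$ satisfies

$$\min_\tau\rho(Z_I+\tau(I-p))\le(1-p)\rho(Z_0)+p\rho(Z_1). \tag{2.4}$$

(c) If $C$ satisfies (R), so does every $\rho_r$.

**PROOF.** (a) Replace $b$ by $E(b\mid I)$, which has the form $\tau(I-p)$. For smooth convex $f$, the derivative of $Ef(Z_I+\tau(I-p))$ in $\tau$ is

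$$p(1-p)\,[Ef'(Z_1+\tau(1-p))-Ef'(Z_0-\tau p)].$$

This is nonnegative for $\tau\ge R$ and nonpositive for $\tau\le-R$, so $\tau$ may be truncated.

(b) Applying (2.1) to the RV's $Z_j+r-\rho_r(Z_j)$ gives (2.4). For the converse take $r=\max_jC(Z_j)$ and use (2.3).

(c) Apply (2.2) to the RV's $Z_j+r-\rho_r(Z_I)$. □

## 3. THE INVENTORY MODEL

A **problem** has $T$ periods, a **setup charge** $K>0$, and outside data $\xi_1,\dots,\xi_T$ with an arbitrary joint distribution. In period $t$ the firm raises its stock from $x_t$ to $y_t\ge x_t$, paying $K$ if $y_t>x_t$. It then observes $\xi_t$, pays $L_t(y_t)$, and is left with $x_{t+1}=y_t-D_t$.

The **demand** $D_t\ge0$ and the **cost function** $L_t$ depend on $\xi_1,\dots,\xi_t$. Demands are bounded. Each $L_t$ is convex, bounded below, and bounded on bounded intervals, uniformly in the data. Holding, shortage and material costs are included in $L_t$. Stock is valued at cost, and initial wealth so measured is held fixed as $x_1$ varies.

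Let $U_1,\dots,U_T$ be independent uniform RV's, independent of the data. At the end of period $t$ the firm observes $U_t$ and pays a **fair bet** $b_t$. This is a bounded function of $\xi_1,U_1,\dots,\xi_t,U_t$ whose integral over $U_t$ is zero.

A **plan from $y$** consists of such bets and of bounded, nonanticipating levels $y_t$ with $y_1=y$. Its cost, without the first setup charge, is

$$Z=\sum_{t=1}^T\,[L_t(y_t)+b_t]+K\sum_{t=2}^T\mathbf 1\{y_t>x_t\}. \tag{3.1}$$

Taking infima over plans from $y$, put

$$G(y)=\inf C(Z),\qquad G^+(y)=\inf C(Z+K). \tag{3.2}$$

A firm with stock $x$ obtains $G(x)$ by waiting, and $G^+(y)$ by ordering up to $y>x$. We say that $C$ has the **$(s,S)$ property** if in every problem there is $s\in[-\infty,\infty]$ such that

$$G(x)\le\inf_{y>x}G^+(y)\ \text{ for }x>s,\qquad G(x)\ge\inf_{y>x}G^+(y)=\inf_yG^+(y)\ \text{ for }x<s. \tag{3.3}$$

Thus the firm waits above $s$. Below $s$ it orders, and its target does not depend on $x$. The property concerns the current decision. A firm that solves its problem anew at each review, counting past costs as a constant in $L_1$, uses such a rule every time.

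**THEOREM 1.** A criterion has the $(s,S)$ property if and only if it satisfies (Q). In that case $s$ can be chosen so that every minimizer $S$ of $G^+$ satisfies $S\ge s$.

A minimizer exists, for example, if $C$ is shift additive, the $L_t$ are uniformly Lipschitz, and $L_1(y)\to\infty$ uniformly as $|y|\to\infty$. Indeed $G^+$ is then coercive, and shifting all the levels of a plan shows that it is Lipschitz.

Sufficiency rests on a lemma that involves no preferences. It uses the splitting of a belief familiar from [3]. For a different sample-path approach to $(s,S)$ policies, under risk neutrality, see [11].

**LEMMA 2.** Let $y^0<y^1$, $0<p<1$ and $\tau\in\mathbb R$, and take a plan from each $y^j$. There is a plan from $(1-p)y^0+py^1$ whose cost satisfies

$$Z\le Z_I+KI+\tau(I-p). \tag{3.4}$$

Here $Z_j$ is distributed as the cost of plan $j$, and $I$ is independent of $(Z_0,Z_1)$ with $\Pr(I=1)=p$.

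**PROOF.** Split each $U_t$ into independent uniform RV's $U_t',U_t''$. Simulate both given plans on $(\xi,U')$, and mark their variables by superscripts. The new plan keeps a weight $p_t$, with $p_1=p$, and holds

$$y_t=(1-p_t)y_t^0+p_ty_t^1 .$$

Once $p_t\in\{0,1\}$ the weight stays fixed. Until then we maintain $y_t^0<y_t<y_t^1$.

Suppose $0<p_t<1$. Then $x^0_{t+1}<x_{t+1}<x^1_{t+1}$. If $t<T$ and $y^0_{t+1}<x_{t+1}$, define $q$ by

$$x_{t+1}=(1-q)y^0_{t+1}+qy^1_{t+1}.$$

Orders only raise stock, so $0<q\le p_t$. In the remaining cases put $q=0$. Using $U_t''$, draw $p_{t+1}\in\{q,1\}$ with mean $p_t$.

These levels are feasible, and for $t<T$ there are three cases.

- If $0<p_{t+1}<1$, the new plan does not order.
- If the weight drops to $0$, then $y^0_{t+1}\ge x_{t+1}>x^0_{t+1}$. So plan 0 orders in that period, and the new plan follows it from then on.
- If the weight rises to $1$, the new plan orders once and then follows plan 1.

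Put $I=p_{T+1}\in\{0,1\}$. The new plan therefore orders at most $I$ times more than plan $I$. Given $(\xi,U')$ the weights form a martingale, so $\Pr(I=1\mid\xi,U')=p$.

It remains to choose the bets. Let

$$A^j_t=\tau(j-p)+\sum_{k\le t}[L_k(y_k^j)+b_k^j],$$

$$b_t=(1-p_t)b_t^0+p_tb_t^1+(p_{t+1}-p_t)(A_t^1-A_t^0).$$

The first two terms of $b_t$ integrate to zero over $U_t'$, and the third over $U_t''$. By convexity of $L_t$ and induction,

$$\sum_{k\le t}[L_k(y_k)+b_k]\le(1-p_{t+1})A_t^0+p_{t+1}A_t^1 .$$

Taking $t=T$ and adding the setup charges gives (3.4). □

**PROOF OF SUFFICIENCY IN THEOREM 1.** Apply (Q) to $Z_0$ and $Z_1+K$, and use Lemma 2. This gives

$$G(y)\le\max\{G(y^0),G^+(y^1)\}\qquad\text{for }y^0<y<y^1, \tag{3.5}$$

an ordinal form of the quasi-$K$-convexity of [13].

Let $N=\{x:G(x)\le\inf_{y>x}G^+(y)\}$. By (3.5), $x\in N$ and $x'>x$ imply $x'\in N$. Put $s=\inf N$. Since $G\le G^+$, every minimizer of $G^+$ lies in $N$.

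Let $x<s$ and $m=\inf_{y>x}G^+(y)$, so that $G(x)>m$. If $G^+(x')<m$ for some $x'$, then $x'<x$, and (3.5) gives $G(x)\le m$. This is impossible, so $m=\inf G^+$, which proves (3.3). □

## 4. NECESSITY OF COMPENSATION

We first embed a choice between two risks in an inventory problem. Let $\omega$ be a scenario with finitely many values, and let $X_0,X_1$ be costs whose distribution may depend on $\omega$. For a vector $u=(u_\omega)$ put

$$J(u)=\min\,C\big(u_\omega+X_I+\tau_\omega(I-p_\omega)\big). \tag{4.1}$$

The minimum is over the numbers $p_\omega\in[0,1]$ and $\tau_\omega$. Given $\omega$, the choice $I$ is independent of $(X_0,X_1)$ and equals 1 with probability $p_\omega$.

By Lemma 1(a), applied in each scenario, the $\tau_\omega$ can be confined to a fixed compact interval. So the minimum exists, $J$ is continuous, and $J(u-c)<J(u)$ for constants $c>0$.

**LEMMA 3.** If $C$ has the $(s,S)$ property, then every such $J$ is quasiconvex.

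**PROOF.** Otherwise there are $u,d$ with $J(u-d)\le J(u+d)<J(u)$. After lowering the endpoint $u-d$ by a small constant, we may assume

$$J(u-d)<J(u+d)<J(u). \tag{4.2}$$

Choose $K\ge\max\{2\|d\|_\infty,\|X_0-X_1\|_\infty\}$. Take three periods with zero demand. (Any deterministic demands would do, after shifting the $L_t$.) Let $\xi_1=\omega$, let $\xi_2$ be constant, and let $\xi_3=(X_0,X_1)$. Put

$$L_1(y)=u_\omega+(1+y)d_\omega+K\operatorname{dist}(y,[-2,0])-2K,$$

$$L_2(y)=3K|y|,\qquad L_3(y)=X_1+(K+X_0-X_1)|y-1|.$$

Consider a plan from $y$, and let $I$ indicate an order in period 3. Apart from bets, period 3 costs at least $K+X_I-2K|y_2|$. Hence periods 2 and 3 together cost at least $K\min\{1,|y|\}+K+X_I$, and

$$Z\ge u_\omega+(1+y)d_\omega+K\operatorname{dist}(y,[-2,0])+K\min\{1,|y|\}-K+X_I+\sum_t b_t. \tag{4.3}$$

For $y\in\{-2,-1,0\}$, equality holds when $y_2=0$ and $y_3=I$. Conditioning on $(\omega,I,X_0,X_1)$ reduces the bets to the form in (4.1). Therefore

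$$G(-2)=J(u-d),\qquad G(-1)=J(u),\qquad G^+(0)=J(u+d).$$

Since $K\ge2\|d\|_\infty$, (4.3) also gives $G^+(y)\ge J(u+d)$ for all $y\ge-2$. By (4.2), waiting is strictly best at stock $-2$, while ordering is strictly better than waiting at stock $-1$. This contradicts (3.3). □

**PROOF OF NECESSITY IN THEOREM 1.** Fix $r$, write $\rho=\rho_r$, and define $J_\rho$ by (4.1) with $\rho$ in place of $C$. The set $\{J_\rho\le r\}=\{J\le r\}$ is convex and $J_\rho$ is shift additive. Hence **every $J_\rho$ is convex**. Taking $X_0=X_1=0$ and using (A3), we see that $\rho$ is convex.

Suppose that (2.4) fails for some $Z_0,Z_1,p$. In particular $\rho$ is not the mean.

**Step 1. A pair for which every lottery is costly.** Let $\Phi(p)$ be the left side of (2.4). It is continuous on $[0,1]$. For small $c>0$, the open set

$$\{p:\ \Phi(p)>(1-p)\Phi(0)+p\Phi(1)+cp(1-p)\}$$

is nonempty. Let $(p_0,p_1)$ be one of its components. On this interval $\Phi$ exceeds its chord by at least $c(p-p_0)(p_1-p)$.

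Replace $Z_0,Z_1$ by the optimally compensated lotteries with weights $p_0,p_1$, and subtract their values. By Lemma 1(a), with a new constant $c>0$, we now have $\rho(Z_0)=\rho(Z_1)=0$ and

$$\rho(Z_I+b)\ge cp(1-p)+Eb,\qquad p=\Pr(I=1), \tag{4.4}$$

whenever $(I,b)$ is independent of $(Z_0,Z_1)$.

**Step 2. Making a small risk costly.** Put $\delta=c/8$, and let $\Sigma_n$ be a sum of $n$ independent fair signs. We claim that $\rho(\delta\Sigma_n)\to\infty$.

This sequence is nondecreasing. Suppose it is bounded by $M$, and let $EX=0$ and $k\ge1$. For large odd $n$, the RV $kX$ precedes in convex order the fair lottery on $\pm\delta E|\Sigma_n|$, which is a conditional expectation of $\delta\Sigma_n$. By convexity,

$$k\rho(X)\le\rho(kX)\le M.$$

Thus $\rho(X)=0$ and $\rho$ is the mean, a contradiction.

So, with the signs independent of $(Z_0,Z_1)$, there is a largest $n_j\ge0$ with $\rho(Z_j+\delta\Sigma_{n_j})=0$. Replace $Z_j$ by this sum. Inequality (4.4) persists, since the added noise can be absorbed in $b$. For a further independent fair sign $\sigma$ we now have

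$$\rho(Z_j+\delta\sigma)>0,\qquad j=0,1. \tag{4.5}$$

**Step 3. The contradiction.** Take $\omega=\sigma$, $X_0=Z_0+\delta\sigma$ and $X_1=Z_1-\delta\sigma$. Then $J_\rho(\pm\delta\sigma)\le0$, so convexity gives $J_\rho(0)\le0$.

Consider a choice attaining $J_\rho(0)$, and let $p=\Pr(I=1)$. Its cost is $Z_I+b$, where

$$Eb=\delta E[\sigma(1-2I)]\ge-2\delta\min\{p,1-p\}.$$

If $0<p<1$, its value is positive by (4.4). If $p\in\{0,1\}$, its value is positive by (4.5). This contradiction proves (2.4) for every $r$, and Lemma 1(b) gives (Q). □

## 5. TWO-STAGE CERTAINTY EQUIVALENTS

We call a criterion $C$ a **two-stage CE** if for every $r$ there are a convex nondecreasing $P_r:\mathbb R\to\mathbb R$ and a closed convex $v_r:\mathbb R\to(-\infty,\infty]$ such that

$$C(Z)\le r\iff v_r(z)+EP_r(Z-z)\le0\ \text{ for some }z. \tag{5.1}$$

**THEOREM 2.** For a criterion $C$ the following are equivalent.

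(a) $C$ has the $(s,S)$ property and satisfies (R).

(b) $C$ satisfies (Q) and (R).

(c) $C$ is a two-stage CE.

**PROOF.** (a) and (b) are equivalent by Theorem 1.

Assume (c). If $z$ satisfies the inequality in (5.1) for $Z_I$, it does so for $Z_0$ or for $Z_1$. This gives (R). If $z_j$ satisfies it for $Z_j$, then by convexity of $v_r$ the average $\bar z=(1-p)z_0+pz_1$ satisfies it for $Z_I+\bar z-z_I$. This gives (Q).

Assume (b). By Lemma 1, each $\rho=\rho_r$ satisfies (2.4) and (R). Appendices A and B construct $P$ and $v$, with $v(0)=0$ and $v(z)\ge z$, such that

$$\rho(Z)\le0\iff\min_z\{v(z)+EP(Z-z)\}\le0 . \tag{5.2}$$

By (2.3), $P_r=P$ and $v_r(z)=v(z-r)$ satisfy (5.1). □

The construction works as follows. At a suitable boundary point, the set $\{\rho\le0\}$ is squeezed between the acceptance sets of (1.2) and (1.3) for one and the same penalty. Condition (R) supplies the inner set and (Q) the outer one. The penalties at two nearby points then agree to second order, up to a shift of the argument and an affine change of value. Summing along a path makes the agreement exact.

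**COROLLARY 1.** A shift additive criterion has the $(s,S)$ property and satisfies (R) if and only if

$$C(Z)=\min_z\{z+g(EP(Z-z))\} \tag{5.3}$$

for convex nondecreasing functions $P:\mathbb R\to\mathbb R$ and $g:\mathbb R\to(-\infty,\infty]$.

**PROOF.** Here $C=\rho_0$, and $C(Z)$ is the least $m$ with $C(Z-m)\le0$. So (5.2) gives (5.3), with

$$g(u)=\inf\{-z:\ v(z)\le-u\}.$$

Conversely, (5.3) implies (Q) and (R) by the argument used for Theorem 2(c). □

Call $C$ **concave in probabilities** if $C(Z_I)\ge(1-p)C(Z_0)+pC(Z_1)$ always holds.

**COROLLARY 2.** Let $C$ be a shift additive criterion that is concave in probabilities.

(a) $C$ has the $(s,S)$ property if and only if it is an OCE, where as in [7] the penalty may take the value $+\infty$.

(b) If $C$ is also positively homogeneous, it has the property if and only if it is a convex combination of the mean and one CVaR.

**PROOF.** Theorem 1, (2.4) and concavity give equality in (2.4). By [7, Theorem 2], a monotone functional that fixes constants, respects convex order, and satisfies this equality at $p=1/2$ is an OCE. By [7, Proposition 4], if it is also positively homogeneous, it is a convex combination of the mean with a CVaR or with the worst case. Positive weight on the worst case is excluded by (A3).

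Conversely, an OCE satisfies (2.4): use the side payment $\bar z-z_I$, with $z_j$ nearly optimal for $Z_j$. The combinations in (b) are OCE's with piecewise linear penalties. □

**EXAMPLE 1.** If $C(Z_I)\le\max_jC(Z_j)$ always holds, then (Q) holds with $\tau=0$. This covers (1.1), (1.2), the criteria satisfying the betweenness axiom of [9], and finite maxima of these.

**EXAMPLE 2.** The criterion $EZ+\frac12E|Z-EZ|$ satisfies (Q). Choose the side payment that equalizes the two means.

**EXAMPLE 3.** Yaari's criterion with a continuous concave distortion satisfies the hypotheses of Corollary 2(b). So does the entropic value-at-risk [1]. Thus, although every CVaR has the $(s,S)$ property, the average of two CVaR's at different levels in $(0,1)$ does not.

| Criterion | $(s,S)$ property | First-stage penalty $v_r(z)$ |
|---|---|---|
| Classical CE (1.1) | yes | $-P(r)$ for $z\le0$, else $\infty$ |
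| Shortfall CE (1.2) | yes | $0$ for $z\le r$, else $\infty$ |
| OCE (1.3) | yes | $z-r$ |
| Yaari, other than mean–CVaR | no | none |
| Entropic value-at-risk | no | none |

TABLE 1. The $(s,S)$ property for a firm that can place fair bets.

## APPENDIX A. TANGENT PENALTIES

In both appendices $\rho$ is a shift additive criterion satisfying (2.4) and (R). It is convex, because $(1-p)Z_0+pZ_1$ is a conditional expectation of $Z_I+\tau(I-p)$. We apply $\rho$ and $B_P$ also to distributions $\mu$, and write $E_\mu P=\int P\,d\mu$.

A **penalty** is a convex nondecreasing $P:\mathbb R\to\mathbb R$ for which $P(x)-x$ has a minimum. All its **translates** $z+P(\cdot-z)$ have the same $B_P$. We call $P$ **normalized** if the minimum is at $0$. In that case $Q(x)=P(x)-P(0)-x\ge0$ and

$$B_P(Z)=P(0)+EZ+\min_zEQ(Z-z), \tag{A.1}$$

with the minimum attained between the extreme values of $Z$.

A penalty $P$

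- is **outer** if $B_P\le\rho$;
- is **inner** on a compact interval $W$ if $E_\nu P<0$ implies $\rho(\nu)\le0$ for distributions $\nu$ on $W$;
- **touches** $\mu$ if $\rho(\mu)=B_P(\mu)=E_\mu P=0$;
- is **tangent** at $\mu$ if it is outer, is inner on every $W$, and touches $\mu$.

For a tangent $P$, a small shift of $\nu$ shows that

$$E_\nu P<0\implies\rho(\nu)<0. \tag{A.2}$$

If $P$ touches $\mu$, then $f(z)=z+E_\mu P(\cdot-z)$ has its minimum $0$ at $z=0$. If $\mu$ has a density, it follows that $E_\mu P'=1$, and

$$f(z)=\int[P(x-z)-P(x)+zP'(x)]\,d\mu(x), \tag{A.3}$$

with a nonnegative integrand. Convergence of penalties is always locally uniform.

**LEMMA 4.** Fix $R,\eta>0$, and consider costs with $|Z|\le R$ and $EZ\le-2\eta$. The normalized outer penalties with $B_P(Z)\ge-\eta$ for some such $Z$ satisfy

$$-R-\eta\le P(0)\le0,\qquad Q(x)\ge\frac{\eta|x|}{2R}\ \text{ for }|x|\ge2R. \tag{A.4}$$

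They form a relatively compact set, whose limits are outer. The same compactness holds for the outer penalties that touch such a $Z$.

**PROOF.** We have $P(0)=B_P(0)\le0$ and $-\eta\le B_P(Z)\le R+P(0)$. By (A.1), $EQ(Z-z)\ge\eta$ for all $z$. Taking $z=\mp R$ gives $Q(\pm2R)\ge\eta$, and convexity gives (A.4).

Given $M>0$, use (A3) to choose $0<\epsilon\le1/2$ such that paying $M$ with probability $\epsilon$ has value at most 1. By (A.1), some $z\in[0,M]$ satisfies

$$(1-\epsilon)Q(-z)+\epsilon Q(M-z)\le1+R+\eta .$$

By (A.4), $z\le z_0$ for a constant $z_0$ independent of $M$ and $P$. Hence $Q(M-z_0)\le(1+R+\eta)/\epsilon$ for $M>z_0$. Also $Q(x)\le|x|$ for $x\le0$. These convex functions are therefore locally uniformly bounded, and so relatively compact. Their limits are outer by (A.1).

Finally, if the translate by $z$ touches $Z$, then $EQ(Z-z)=-P(0)-EZ$. By (A.4) this bounds $z$. □

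**LEMMA 5.** Every $Z$ with $\rho(Z)=0$ is touched by an outer penalty.

**PROOF.** If $EZ=0$, take $P(x)=x$. So let $EZ<0$.

A convex, monotone, shift additive functional that is continuous under bounded almost sure convergence has the representation [10, Theorem 4.33]

$$\rho(Z)=\sup_Y\{E[YZ]-\alpha(Y)\},\qquad\alpha(Y)=\sup_X\{E[YX]-\rho(X)\},$$

over $Y\ge0$ with $EY=1$. By (A2), $X$ may be restricted to functions of $Y$. So $\alpha$ depends only on the distribution of $Y$, and does not increase under conditional expectation. Hence finitely valued $Y$ suffice.

On such distributions $\alpha$ is **concave**. Indeed, let $Y=Y_I$ with $EY_0=EY_1=1$. Then $E[Y(I-p)]=0$. Testing $Y$ against $X_I+\tau(I-p)$ and using (2.4) gives

$$\alpha(Y)\ge(1-p)\alpha(Y_0)+p\alpha(Y_1).$$

Let $Y$ be nonconstant, with finite range $F$ and $\alpha(Y)<\infty$. Its distribution lies in the relative interior of the polytope of distributions on $F$ with mean 1. By concavity $\alpha$ is finite on this polytope and has a supergradient at $Y$. Thus there is $\phi:F\to\mathbb R$ with $\alpha(Y')\le E\phi(Y')$ on the polytope, with equality at $Y$. Put

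$$P(x)=\max_{y\in F}\{xy-\phi(y)\}.$$

This is a penalty, and $B_P(Z)\ge E[YZ]-\alpha(Y)$.

To see that $P$ is outer, let $z$ attain $B_P(X)$. Then $EP'_-(X-z)\le1\le EP'_+(X-z)$. Choose between these two slopes by an independent coin, so that the resulting $Y'\in F$ has mean 1. Then

$$B_P(X)=E[Y'X]-E\phi(Y')\le E[Y'X]-\alpha(Y')\le\rho(X).$$

Now take a maximizing sequence of $Y$'s. They are eventually nonconstant, since $EZ<0$. Lemma 4 yields an outer $P$ with $B_P(Z)=0$, and a translate of it touches $Z$. □

**LEMMA 6.** Let $\mu$ be supported on $W$, with a density bounded away from zero there. An outer penalty touching $\mu$ is inner on $W$.

**PROOF.** Let $E_\nu P<0$. By (A3) we may assume that $\nu$ has a bounded density on $W$. For small $\epsilon>0$, $\mu_\epsilon=(1+\epsilon)\mu-\epsilon\nu$ is a distribution with $\mu_\epsilon\ge\mu/2$. By (A.3),

$$z+E_{\mu_\epsilon}P(\cdot-z)\ge\epsilon|E_\nu P|+\epsilon z(E_\nu P'-1)+\tfrac12f(z). \tag{A.5}$$

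If $P$ is affine on $W$, the middle term vanishes. Otherwise $f(z)>0$ for $z\ne0$, and by convexity $f(z)/|z|$ is bounded away from zero outside any neighborhood of $0$.

In both cases the right side of (A.5) has a positive infimum for small $\epsilon$. So $\rho(\mu_\epsilon)\ge B_P(\mu_\epsilon)>0$. Since $\mu$ is a mixture of $\mu_\epsilon$ and $\nu$, condition (R) gives $\rho(\nu)\le0$. □

**LEMMA 7.** If $Z$ has a density and $\rho(Z)=0>EZ$, then there is a tangent at $Z$.

**PROOF.** For $n>\|Z\|_\infty$, form $Z_n'$ by replacing $Z$, on an independent event of probability $\epsilon_n$, with a uniform RV on $[-n,n]$. Put $Z_n=Z_n'-\rho(Z_n')$. By (A3) we can choose $\epsilon_n>0$ so that $n\epsilon_n$, $|\rho(Z_n')|$ and $\rho(2Z_n-Z)$ are all at most $1/n$.

Let $P_n$ be an outer penalty touching $Z_n$. Convexity of $B_{P_n}$ gives

$$B_{P_n}(Z)\ge2B_{P_n}(Z_n)-\rho(2Z_n-Z)\ge-1/n.$$

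So Lemma 4 applies to the normalized translates of the $P_n$. The equation $EP_n(Z_n)=0$ and (A.4) bound the translations. Thus a subsequence of the $P_n$ converges to an outer $P$ with $B_P(Z)=0$.

By Lemma 6, $P_n$ is inner on $[1-n,n-1]$. So $P$ is inner on every interval.

Finally, $P_n(x)-x$ is uniformly bounded below. The exceptional event therefore contributes at least $-O(n\epsilon_n)$ to $EP_n(Z_n)=0$, and so $EP(Z)\le0$. Since $EP(Z)\ge B_P(Z)=0$, the penalty $P$ touches $Z$. □

**LEMMA 8.** Let $P$ be outer, with $P(x)-x\to\infty$ as $|x|\to\infty$. Let $\tilde P$ be a tangent that takes a negative value. Then there are $z$ and $\lambda>0$ with

$$z+P(x-z)\le\lambda\tilde P(x)\qquad\text{for all }x\in\mathbb R. \tag{A.6}$$

**PROOF.** If $E_\nu\tilde P<0$, then $B_P(\nu)\le\rho(\nu)\le0$. So

$$H_\nu=\{z:\ z+E_\nu P(\cdot-z)\le0\}$$

is a nonempty compact interval.

Any two such intervals $H_\nu,H_{\nu'}$ meet. Otherwise the interval of each mixture of $\nu$ and $\nu'$, being contained in $H_\nu\cup H_{\nu'}$, would lie in exactly one of them. This would split the weights $[0,1]$ into two disjoint nonempty closed sets.

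Hence all the $H_\nu$ have a common point $z$. Put $a(x)=z+P(x-z)$. The convex set of pairs $(E_\nu\tilde P,E_\nu a)$ misses the quadrant $(-\infty,0)\times(0,\infty)$. Separation gives $\beta a\le\lambda\tilde P$ with $\beta,\lambda\ge0$ not both zero. Since $\tilde P$ takes a negative value, $\beta>0$. Since $a$ is unbounded above, $\lambda>0$. □

## APPENDIX B. PROOF OF (5.2)

The mean and the exponential CE's $a^{-1}\log Ee^{aZ}$ are OCE's, so they satisfy (5.2) with $v(z)=z$. Assume that $\rho$ is none of these.

Let $W=[-L,L]$. Call a distribution $\mu$ on $W$ **regular** if it has a positive Lipschitz density there and $\rho(\mu)=0$.

Every $Z$ with $\rho(Z)=0$ and $\|Z\|_\infty<L$ is a limit of regular distributions. To see this, approximate $Z-\epsilon$ and $Z+\epsilon$ by positive Lipschitz densities, and take a mixture of value zero.

**Step 1. Nondegeneracy.** Let $P$ be outer and touch a regular $\mu$. Suppose that $1,P,P'$ are linearly dependent in $L^1(W)$. Since $E_\mu P=0$ and $E_\mu P'=1$, the relation is $P'=aP+1$. Convexity gives $a\ge0$.

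For $\nu$ on $W$ with $E_\nu P=0$ we then have $E_\nu P'=1$, so $B_P(\nu)=0$ and $\rho(\nu)\ge0$. Lemma 6 and (A3) give $\rho(\nu)\le0$. Taking for $\nu$ a point mass shows that $P(0)=0$.

So on $W$ we have $P(x)=(e^{ax}-1)/a$, or $P(x)=x$ if $a=0$. Hence $\rho$ equals the corresponding exponential CE, or the mean, on all RV's whose range has length at most $L$. The number $a$ is determined by any one nondegenerate RV, so this cannot happen for arbitrarily large $L$.

Thus there is $L_0$ such that **for $L\ge L_0$ the functions $1,P,P'$ are independent on $W$**, whenever $P$ is outer and touches a regular distribution. Fix such an $L$. The penalty $P(x)=x$ then touches no regular distribution. So regular distributions have negative means, and have tangents by Lemma 7.

**Step 2. Paths.** Let $\mu_0,\mu_1$ be regular, with densities $m_0,m_1$. For $0\le u\le1$, consider the densities on $W$ proportional to

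$$m_0(x)^{1-u}m_1(x)^ue^{tx}.$$

As $t$ increases, their value increases from $-L$ to $L$. By (A.2) it vanishes at only one point $t(u)$. Call the resulting regular distribution $\mu_u$.

Let $M$ be a Lipschitz constant of $\log(m_1/m_0)$. Comparing likelihood ratios gives $|t(u)-t(u')|\le M|u-u'|$. So the densities of the $\mu_u$ are Lipschitz in $(u,x)$.

By Lemma 4, the set of pairs $(u,P)$ with $P$ tangent at $\mu_u$ is compact. These penalties share a Lipschitz constant on each bounded interval. Moreover there is $0<\kappa<1$ such that, for all these pairs, the density is at least $\kappa$, $P(-L)\le-\kappa$, and

$$f(z)\ge\kappa\min\{z^2,|z|\}, \tag{B.1}$$

$$\|P(\cdot-z)-\lambda P+c\|_1\ge\kappa(|z|+|\lambda-1|+|c|)\quad\text{for }|z|\le\kappa\text{ and all }\lambda,c. \tag{B.2}$$

Here $\|\cdot\|_1$ is the norm of $L^1(W)$.

For (B.1), compactness and Step 1 show that the measures $P''$ give uniformly positive mass to one compact subinterval of $(-L,L)$. By (A.3), $f(z)$ is at least that mass times $z^2/2$ times the minimal density, for small $z$. Convexity handles the other $z$.

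If (B.2) failed, there would be $P_n\to P$ and $z_n\to0$ along which the ratio of the norm to $|z_n|+|\lambda_n-1|+|c_n|$ tends to zero. Difference quotients of $P_n$ with steps tending to zero converge boundedly to $P'$ almost everywhere. The limit would be a linear relation between $1,P,P'$, contrary to Step 1.

**Step 3. Neighboring tangents.** Let $P,\tilde P$ be tangent at $\mu=\mu_u$ and $\tilde\mu=\mu_{u'}$, where $h=|u-u'|$ is small. All constants below depend only on the path. Put $d=\max_W|P-\tilde P|$, which is bounded.

By (A.2), both $E_\mu\tilde P$ and $E_{\tilde\mu}P$ are nonnegative. Their sum is $\int(\tilde P-P)\,d(\mu-\tilde\mu)$, so each is $O(hd)$.

Take $z,\lambda$ from Lemma 8, and put

$$\Delta=\lambda\tilde P-z-P(\cdot-z)\ge0.$$

Evaluating at $-L$ gives $\lambda\kappa\le L-B_P(0)$, so $\lambda$ is bounded. Integration gives

$$E_\mu\Delta+f(z)=\lambda E_\mu\tilde P.$$

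By (B.1), $\|\Delta\|_1+z^2=O(hd)$. Since $\Delta$ is uniformly Lipschitz, $\max_W\Delta=O(\sqrt{hd})$. Integration by parts then gives $E_\mu\Delta'=O(\sqrt{hd})$.

On the other hand, $E_\mu P'=E_{\tilde\mu}\tilde P'=1$, so

$$E_\mu\Delta'=\lambda(1+O(h))-(1+O(|z|)).$$

Thus $\lambda-1=O(h+\sqrt{hd})$. The definition of $\Delta$ now yields $d=O(h+\sqrt{hd})$, whence $d=O(h)$. We conclude that

$$|z|+|\lambda-1|+\max_W\Delta=O(h),\qquad\|\Delta\|_1=O(h^2). \tag{B.3}$$

**Step 4. All tangents come from one function.** The maps

$$P\mapsto\frac{P(\cdot-z)+c}{\theta},\qquad\theta>0, \tag{B.4}$$

form a three-dimensional Lie group of order-preserving transformations. Step 3, used in both directions, gives elements $\gamma,\tilde\gamma=\mathrm{id}+O(h)$ with

$$\gamma P\le\tilde P,\qquad\tilde\gamma\tilde P\le P\qquad\text{on all of }\mathbb R.$$

Both gaps have norm $O(h^2)$. Applying $\tilde\gamma$ to the first gap brings into $W$ an interval of length $O(h)$, on which that gap is $O(h)$. Hence $\|P-\tilde\gamma\gamma P\|_1=O(h^2)$. By (B.2),

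$$\tilde\gamma\gamma=\mathrm{id}+O(h^2). \tag{B.5}$$

Choose a tangent $P_u$ at each $\mu_u$, and divide $[0,1]$ into $N=2^n$ equal parts. Let $\gamma_k,\tilde\gamma_k$ belong to the $k$th part. Put

$$\Gamma_k=\gamma_k\cdots\gamma_1,\qquad\tilde\Gamma_k=\tilde\gamma_1\cdots\tilde\gamma_k .$$

These products stay in a compact subset of the group, and

$$\Gamma_kP_0\le P_{k/N},\qquad\tilde\Gamma_kP_{k/N}\le P_0 .$$

By (B.5), $\tilde\Gamma_k\Gamma_k=\tilde\Gamma_{k-1}\Gamma_{k-1}+O(N^{-2})$. So $\tilde\Gamma_k\Gamma_k=\mathrm{id}+O(1/N)$.

By the Arzelà–Ascoli theorem, the maps $k/N\mapsto\Gamma_k$ converge along a subsequence to a continuous path $\Gamma(u)$. For dyadic $u$ the two inequalities give $P_u=\Gamma(u)P_0$. By closure, $\Gamma(u)P_0$ is tangent at $\mu_u$ for every $u$.

**Step 5. The first-stage penalty.** Fix $\mu_0$ and $P=P_0$. Apply Step 4 to a path from $\mu_0$ to each regular distribution. Let $(z_i,c_i,\theta_i)$ range over the parameters (B.4) of all the elements $\Gamma(u)$ so obtained. Write $P_i$ and $\mu_i$ for the corresponding tangent and distribution, and put

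$$\ell_i(z)=c_i+\theta_i(z-z_i).$$

We claim that

$$\ell_i(z_j)\le c_j\qquad\text{for all }i,j. \tag{B.6}$$

Put $\theta=\theta_i/\theta_j$ and $e=(\ell_i(z_j)-c_j)/\theta_j$. Suppose first that $|\theta-1|\le\kappa^2$, where $\kappa$ belongs to the path containing $j$.

The function $(P_j+e)/\theta$ is a translate of $P_i$, so it is outer. Lemma 8 gives $\zeta,\lambda$ with

$$\Delta=\lambda P_j-\theta\zeta-P_j(\cdot-\zeta)-e\ge0.$$

Integrating against $\mu_j$, with $f$ formed from $P_j$ and $\mu_j$,

$$E_{\mu_j}\Delta+f(\zeta)+e=(1-\theta)\zeta\le\kappa^2|\zeta|.$$

If $e>0$, then (B.1) forces $|\zeta|\le\kappa$. Then (B.2) gives $E_{\mu_j}\Delta\ge\kappa^2|\zeta|$, a contradiction. So (B.6) holds when the slopes are close.

Put $w_i=\theta_iz_i-c_i$. Inequality (B.6) reads

$$w_i\ge w_j+z_j(\theta_i-\theta_j).$$

Equal slopes therefore give equal $w$, so $w$ is a function on the set $\Theta$ of slopes. This set is an interval, because every path starts at slope 1. Each compact subinterval of $\Theta$ is covered by two paths. On it, $w$ has supporting lines valid on neighborhoods of a uniform size.

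Hence $w$ is convex on $\Theta$. Each $z_j$ is a local subgradient of $w$, and therefore a global one. This proves (B.6).

Define the closed convex function $v=\sup_i\ell_i$. Then $v(z_i)=c_i$, $v(0)=0$ and $v(z)\ge z$. Put

$$F(Z)=\min_z\{v(z)+EP(Z-z)\}. \tag{B.7}$$

The function $v(z)-z$ is least at $0$, and $P(x)-x$ is least at a point of $W$. So the minimum in (B.7) is attained with $|z|\le\|Z\|_\infty+L$. It follows that $F$ is continuous in the sense of (A3).

Since $P_i$ touches $\mu_i$ and $v\ge\ell_i$, we have $F(\mu_i)=0$. By (B.1), $z_i$ is the only minimizer, so $|z_i|\le2L$. By approximation with regular distributions,

$$F(Z)=0\qquad\text{whenever }\rho(Z)=0\text{ and }\|Z\|_\infty<L. \tag{B.8}$$

**Step 6. Removing the bound $L$.** Fix a distribution $\mu^*$ that is regular for $L_0$. For $L>L_0$, approximate it by regular distributions $\mu_i$ on $[-L,L]$. By Lemma 4, a subsequence of the $P_i$ converges to a tangent at $\mu^*$.

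We have $\theta_iP_i=P(\cdot-z_i)+c_i$ with $z_i$ bounded, and both $P$ and the limiting tangent are nonconstant. So along a further subsequence the parameters converge to $(z^*,c^*,\theta^*)$, with $\theta^*>0$. Replace $P$ and $v$ by

$$P_L=\frac{P(\cdot-z^*)+c^*}{\theta^*},\qquad v_L=\frac{v(\cdot+z^*)-c^*}{\theta^*}.$$

This divides $F$ by $\theta^*$, so (B.8) still holds. Now $P_L$ is tangent at $\mu^*$, $v_L(0)=0$, and $v_L(z)\ge z$. The minimum in (B.7) is therefore attained with $|z|\le\|Z\|_\infty+L_0$, for every $L$.

Let $L\to\infty$. Along a subsequence $P_L$ converges to a tangent $P$ at $\mu^*$, by Lemma 4. We may also assume that $v_L$ epi-converges to a closed convex $v$, since every sequence of functions on $\mathbb R$ has an epi-convergent subsequence [15, Theorem 7.6]. The limit satisfies $v(0)=0$ and $v(z)\ge z$.

The objectives in (B.7) then epi-converge and have minimizers in a fixed compact set, so their minima converge [15, Theorem 7.31]. For the limiting pair, $F(Z)=0$ whenever $\rho(Z)=0$.

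For such a $Z$, the function $m\mapsto F(Z+m)$ is convex, nondecreasing, and zero at $m=0$. For very negative $m$ it is at most $P(-L_0)<0$. So it is positive for all $m>0$. Every cost has the form $Z+m$ with $\rho(Z)=0$, and its value is $m$. Hence $F\le0$ exactly where $\rho\le0$, which is (5.2). □
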